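# Average-Cost Control of Switched Boolean Networks That Only Permute Their Nodes: Optimal Cycles of Length $2^{n-o(n)}$ and PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average-cost optimal control of a switched Boolean control network with $n$ nodes reduces to finding a minimum mean cycle in a graph with up to $N=2^n$ vertices. This study asks whether that graph can be avoided when the network contains no logic at all. We consider networks without inputs or constraints in which each subsystem only permutes the node values and the stage cost is the value of one node. First, we construct such networks with two subsystems in which every optimal cycle has length at least $N^{1-O(\log\log n/\log n)}$. Second, deciding whether the optimal cost is at most a given rational number is PSPACE-complete, again for two subsystems. Third, if polynomially many subsystems are allowed, the strong exponential time hypothesis rules out computing the optimal cost in time $N^{1-\varepsilon}$. In contrast, known diameter bounds imply that any fixed additive error can be achieved with a switching period quasi-polynomial in $n$. All three lower bounds come from one construction, which turns the cost of a single node into a reward for simulating a queue machine correctly.

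## I. Introduction

Boolean networks are a standard model of gene regulation [1]. In a switched Boolean control network (SBCN), a controller chooses both the inputs and the active subsystem at each step. Minimizing the long-run average cost of a Boolean control network has been approached by cycle enumeration [2], value iteration [3], and policy iteration [4].

Gao, Sun, Xiang, Qin, and Lee [5] reduced this problem for SBCNs to a minimum mean cycle (MMC) problem on the reachable states. With Karp's algorithm [6], they obtain an optimal cycle and a feedback law in time $O(zMN^2)$, where $z$, $M$, and $N=2^n$ count the subsystems, input values, and states. They discuss three responses to the remaining exponential cost: lowering the degree in $N$, exploiting the structure of the network, and approximating. For small integer costs, later randomized graph algorithms lower the degree to $1+o(1)$ [7].

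This paper examines how much structure can help. Existing hardness results, such as NP-hardness of control [8] and PSPACE-completeness of sequential controllability [9], use update rules that perform logical operations. We remove these operations. In a *permutation network*, each subsystem copies every node value to exactly one node, and the stage cost is the value of one monitored node. With two subsystems, the problem is the following. Given a deck of red and black cards and two fixed shuffles, keep red cards off the top as often as possible.

This class looks tractable. It is a switched linear system with a linear cost, and its node values never interact. Without switching, the cost has period at most $n$. With switching, reachability is the string isomorphism problem, which is solvable in quasi-polynomial time [10].

The closest hardness results we know concern different problems. Wu and He [11] proved that finite-horizon optimal switching is NP-hard for two binary matrices and a linear objective. Jerrum [12] proved PSPACE-completeness of expressing a target permutation as a product of generators within a given length. Shortest such products have length $\exp(O(\sqrt{n\log n}))=N^{o(1)}$ [13], [14]. Intersection of finite automata is PSPACE-complete [15], even for inverse automata [16]. We borrow from [15], [16] the idea of letting many small automata check a common word. Those automata can reject, however, whereas our controller may use any subsystem at any time and pays at only one node.

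The contributions are as follows. (i) With two subsystems, every optimal cycle can have length $N^{1-o(1)}$. Hence any method that lists an optimal cycle, as [5] does, needs $N^{1-o(1)}$ time on this class. (ii) With two subsystems, the threshold problem for the optimal cost is PSPACE-complete. (iii) With polynomially many subsystems, degree one in $N$ is optimal even for computing the cost alone, assuming the strong exponential time hypothesis. (iv) Long periods are needed only for very high accuracy: additive error $\varepsilon$ is achievable with period $\exp(O(\log^4 n\log\log n))/\varepsilon$.

Section II gives the preliminaries, and Section III formulates the problem. The main construction is presented in Section IV and applied in Section V. Section VI compares the results with upper bounds, and Section VII concludes.

## II. Preliminaries

### A. Notations

We write $[k]=\{1,\dots,k\}$. Logarithms have base two, and $H$ is the binary entropy function. Subsystems are also called *modes*, and a switching signal is an infinite word over the modes. The strong exponential time hypothesis (SETH) [17] states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\varepsilon)\nu})$.

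### B. Queue Machines

**Definition 1.** Let $1\le d\le w\le\ell$. A *balanced alphabet* is a family $\Gamma$ of $w$-element subsets of $[\ell]$ that all contain $[d]$ and all have the same sum of elements.

There are at most $\ell^2$ possible sums. Enumeration in time $2^{O(\ell)}$ therefore gives a balanced alphabet with

$$|\Gamma|\ge \ell^{-2}\binom{\ell-d}{w-d}. \tag{1}$$

**Definition 2.** A *queue machine* consists of a balanced alphabet $\Gamma$, a finite set $Q$, and a nonempty finite set $E$ of instructions. Each $e\in E$ has symbols $\mathrm{in}(e),\mathrm{out}(e)\in\Gamma$ and control states $\mathrm{src}(e),\mathrm{tgt}(e)\in Q^d$. A *$p$-run* is a sequence $(e_i)_{i\ge0}$ such that, for all $i\ge0$,

$$\mathrm{tgt}(e_i)=\mathrm{src}(e_{i+1}),\qquad \mathrm{out}(e_i)=\mathrm{in}(e_{i+p}). \tag{2}$$

Thus a written symbol is read again $p$ steps later. Let $\pi_e$ be the increasing bijection from $\mathrm{in}(e)$ to $\mathrm{out}(e)$. Since $\Gamma$ is balanced,

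$$\sum_{\phi\in \mathrm{in}(e)}(\pi_e(\phi)-\phi)=0. \tag{3}$$

## III. Problem Formulation

A *permutation network* has $n$ nodes, a monitored node $o$, and $z$ modes. Each mode is a permutation of the nodes. If mode $\sigma_t$ is active at time $t$, then

$$x_{\sigma_t(v)}(t+1)=x_v(t)\in\{0,1\}\quad\text{for every node }v.$$

**Problem 1.** Given a permutation network and an initial state $x_0$, find the minimum $J^*$, over all switching signals, of

$$J=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}x_o(t).$$

This is the problem of [5] without inputs or constraints and with stage cost $x_o$. The modes are given as lists of images, so an instance has size $O(zn\log n)$.

The state transition graph has as vertices the set $\mathcal R(x_0)$ of reachable states. An edge leaving $x$ has weight $x_o$.

**Lemma 1** ([5, Theorem 1]). $J^*$ is the minimum mean weight of a cycle in this graph.

The path decomposition proof in [5] applies unchanged to the upper limit used here.

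We regard the node values as $n$ *tokens* moved by the modes. Tokens of value $0$ are *particles*, so the controller wants a particle at $o$ as often as possible. A *lap* is the trajectory of a token between two consecutive visits to $o$. The next lemma is a finite form of Kac's return-time formula [18].

**Lemma 2.** Apply a periodic signal from a state with $K$ particles, and extend the motion periodically to all $t\in\mathbb Z$. Let $T$ be a multiple of the period after which every token is back at its starting node. Suppose a particle is at $o$ at exactly $F$ times in $[0,T)$. Then $J=1-F/T$, and the $F$ laps beginning at these times have total length at most $KT$.

*Proof:* Such a $T$ exists because the modes are permutations. For each token that visits $o$, the laps beginning in $[0,T)$ have total length exactly $T$. Sum over the particles that visit $o$. ∎

**Example 1.** Let $n=4$ and $o=1$, with modes $a=(1\,2\,3\,4)$ and $b=(1\,2\,4)$ and one particle, initially at $o$. Every lap takes at least three steps, and the constant signal $b$ achieves three. Hence $J^*=2/3$.

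The cost thus rewards shortcuts. We will make a shortcut available only while the signal describes a correct computation.

## IV. A Ring Network That Simulates a Queue

### A. Construction of the Network

Fix a queue machine and integers $z\ge2$, $s\ge1$, and $r\ge4$. Set

$$h=\left\lceil\frac{|E|}{z-1}\right\rceil+2,\qquad R=(h+1)\ell,\qquad B=R+s\ell,$$

$$P=rB-\ell,\qquad p=sr-1.$$

Then $B\ge5\ell$ and

$$pB+R=sP. \tag{4}$$

One mode is called $a$. The other $z-1$ modes are *pulses*, and one of them is called $b$. Assign distinct pairs $(\kappa(e),\beta(e))$ to the instructions, where $\beta(e)$ is a pulse and

$$\kappa(e)\in[h]\setminus\{s,\,h+1-s\}. \tag{5}$$

Instruction $e$ is represented by a word $W_e$ with positions $0,\dots,B-1$. It has $b$ at positions $0$ and $s\ell$, the pulse $\beta(e)$ at position $B-\kappa(e)\ell$, and $a$ elsewhere. Define also $\omega(t)=b$ if $t\equiv0$ or $s\ell\pmod B$, and $\omega(t)=a$ otherwise.

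The network stores symbols as patterns of particles on a ring. The first pulse of $W_e$ lifts one symbol into a bypass, the pulse $\beta(e)$ rewrites it, and a later pulse returns it to the ring $R$ places ahead.

The *ring* has nodes $v_0,\dots,v_{P-1}$, with $o=v_0$. The nodes $v_\phi$ and $v_{3B+\phi}$ for $\phi\in[\ell]$ are *special*. The *bypass* consists of the following tracks, for $\phi,\psi\in[\ell]$ and $q\in Q$:

$$X(\phi,t),\ t\in[B];\qquad Y(\psi,q,t),\ t\in[2B];\qquad Z(\psi,t),\ t\in[2B+s\ell].$$

Write $\bar\psi=\min(\psi,d)$. We first define the modes partially.

1. Mode $a$ maps each $v_j$ to $v_{(j+1)\bmod P}$. Every pulse does the same on nonspecial ring nodes.
2. Mode $b$ maps $v_\phi$ to $X(\phi,1)$, and maps $Z(\psi,2B+s\ell)$ to $v_{3B+\psi+1}$.
3. On each track, mode $\omega(t)$ maps the node with index $t$ to the node with index $t+1$, if the latter exists.
4. For each $e\in E$, put $t=B-\kappa(e)\ell$. Mode $\beta(e)$ maps

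$$X(\phi,t)\mapsto Y(\psi,\mathrm{tgt}(e)_{\bar\psi},t+1)\quad\text{for }\phi\in\mathrm{in}(e),\ \psi=\pi_e(\phi),$$

$$Y(\psi,\mathrm{src}(e)_{\bar\psi},B+t)\mapsto Z(\psi,B+t+1)\quad\text{for all }\psi\in[\ell].$$

Each mode is now a partial injection. Indeed, in rule 4 we have $\omega(t)=\omega(B+t)=a$, so there is no conflict with rule 3. The pair $(t,\beta(e))$ determines $e$, and $\pi_e$ is injective. In rule 2, the node $v_{3B+\psi+1}$ has no other $b$-predecessor because $v_{3B+\psi}$ is special.

It remains to complete the modes. Let $U$ be the set of bypass nodes and special nodes. Add $|U|$ *traps*, each a path of $4B$ new nodes along which every mode advances.

For each mode, pair the ring and bypass nodes that lack an image with those that lack a preimage. There are at most $|U|$ pairs. Connect each pair through a separate trap, and map the last node of every unused trap to its first node. Every mode is now a permutation.

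*Size Analysis:* We have $|U|=O(\ell|Q|B)$, so the number of nodes is

$$n=rB+O(\ell|Q|B^2). \tag{6}$$

The construction takes time polynomial in $n$, $z$, and the size of the machine.

### B. Motion of the Tokens

By rules 2–4, a token at $v_\phi$, $\phi\in[\ell]$, enters the bypass and crosses it without meeting a trap if and only if the signal continues with

$$W_e\,W_{e'}\,b\,a^{s\ell-1}\,b \tag{7}$$

for instructions $e,e'$ satisfying

$$\phi\in\mathrm{in}(e),\qquad \mathrm{tgt}(e)_{\bar\psi}=\mathrm{src}(e')_{\bar\psi},\quad\text{where }\psi=\pi_e(\phi). \tag{8}$$

It then reaches $v_{3B+\psi+1}$ after $2B+s\ell+1$ steps.

Define the *gain* of a lap to be $P$ minus its length.

**Lemma 3.** Every lap is of one of three kinds.

1. A *plain* lap stays on the ring and has gain $0$.
2. A *fast* lap crosses the bypass once, as in (7) and (8), and meets no trap. Its gain is $R+\pi_e(\phi)-\phi>0$.
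3. A *slow* lap meets a trap and has negative gain.

*Proof:* The bypass ends beyond all its entrances, so a lap without traps uses it at most once. A crossing replaces $3B+\psi+1-\phi$ ring steps by $2B+s\ell+1$ steps. The difference is $R+\psi-\phi$, which is positive because $R>\ell$.

A slow lap spends at least $4B$ steps in a trap. On leaving its last trap, it is at a bypass node or at some $v_j$ with $2\le j\le3B+\ell+1$. It must still travel from $v_{3B+\ell+1}$ to $v_0$. Its length is therefore at least $4B+P-3B-\ell-1>P$. ∎

The next lemma shows that the ring acts as a queue of length $p$.

**Lemma 4.** Let the signal be $W_{e_0}W_{e_1}\cdots$, with $\mathrm{tgt}(e_i)=\mathrm{src}(e_{i+1})$ for all $i$. Consider the token at $v_\phi$ at time $iB$, where $\phi\in\mathrm{in}(e_i)$, and put $\psi=\pi_{e_i}(\phi)$. This token is at $v_\psi$ at time $(i+p)B$. Strictly between these two times, it visits $o$ exactly $s$ times and is not in $\{v_1,\dots,v_\ell\}$ at any multiple of $B$.

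*Proof:* The token crosses the bypass and reaches $v_{3B+\psi+1}$ at time $(i+2)B+s\ell+1$. Pulses occur only at multiples of $\ell$. Hence it passes $v_{3B+\ell}$ before the next pulse and continues to $o$.

Define the *offset* of a token at $v_j$ at time $t$ as $j-t$ modulo $B$. Ring steps preserve the offset, except that the step into $o$ adds $-P\equiv\ell$. Our token returns to the ring with offset $R+\psi$. As long as it stays on the ring, its offset after $k$ visits to $o$ is $R+k\ell+\psi$.

Every pulse occurs at a time congruent to $-j\ell$ modulo $B$ for some $0\le j\le h+1$. Every special node has index congruent to an element of $[\ell]$. A pulse can therefore remove a token from the ring only if its offset lies in $[R+\ell]$. For $1\le k<s$, our token has offset in $\{R+\ell+1,\dots,B\}$. It thus stays on the ring and avoids $v_1,\dots,v_\ell$ at multiples of $B$.

At its $s$th visit to $o$, the offset is $\psi$, so the time is congruent to $-\psi$. The node $o$ is not special, and there are no pulses at times congruent to $-\ell+1,\dots,-1$. Hence the token reaches $v_\psi$ at the next multiple of $B$. The elapsed time is the ring distance minus the gain:

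$$(sP+\psi-\phi)-(R+\psi-\phi)=sP-R=pB.\qquad∎$$

### C. The Simulation Theorem

Given instructions $e_0,\dots,e_{p-1}$, define $x_0$ as follows. For each $0\le i<p$ and $\phi\in\mathrm{in}(e_i)$, put a particle at the node reached from $v_\phi$ by the word $W_{e_i}\cdots W_{e_{p-1}}$. Give all other nodes the value $1$. There are at most $wp$ particles.

**Theorem 1.** Let $\theta=1-ws/B$. The network and initial state above have the following properties.

1. $J^*\ge\theta$.
2. If a signal of period $T_0$ has average cost $\theta$ from some state in $\mathcal R(x_0)$, then $B$ divides $T_0$ and the machine has a $p$-run of period $T_0/B$.
3. If $e_0,\dots,e_{p-1}$ extends to a $p$-run, then $J^*=\theta$ and $x_0$ has exactly $wp$ particles.

*Proof:* 1) Apply a periodic signal from a state in $\mathcal R(x_0)$, and take $T$ and $F$ from Lemma 2. Let $G$ be the total gain of the $F$ particle laps. Then

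$$PF\le wpT+G. \tag{9}$$

Call a time a *start* if the signal from that time begins with $W_e\,b$ for some $e$. The signal determines this $e$. The successive distances between the pulses of $W_e\,b$ are

$$s\ell,\qquad (h+1-\kappa(e))\ell,\qquad \kappa(e)\ell.$$

By (5), the last two differ from $s\ell$, so neither interior pulse is a start. Distinct starts are therefore at least $B$ apart, and there are at most $T/B$ starts in $[0,T)$.

Every fast lap enters the bypass at a start, from a node $v_\phi$ with $\phi\in\mathrm{in}(e)$. The $w$ possible gains at a start are positive and sum to $wR$ by (3). All other laps have nonpositive gain. Consequently,

$$G\le wRT/B. \tag{10}$$

Combining (4), (9), and (10) gives

$$\frac FT\le\frac{w(pB+R)}{BP}=\frac{ws}{B}.$$

Every cycle of the state transition graph is generated by a periodic signal, so Lemma 1 gives $J^*\ge\theta$.

2) If the average cost is $\theta$, equality holds in (10). This has three consequences:

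- consecutive starts are exactly $B$ apart;
- at each start, all $w$ possible fast laps are made by particles;
- no particle makes a slow lap.

Shift time so that the starts are the multiples of $B$. The signal is then a concatenation of words $W_{e'_i}$. Since $[d]\subseteq\mathrm{out}(e'_i)$, condition (8) holds for all $d$ coordinates. Thus $\mathrm{tgt}(e'_i)=\mathrm{src}(e'_{i+1})$.

By Lemma 4, for each $\psi\in\mathrm{out}(e'_i)$, a particle that visits $o$ is at $v_\psi$ at time $(i+p)B$. The pulse $b$ sends it into the bypass. Its periodic trajectory consists of laps, none of them slow, so (8) forces $\psi\in\mathrm{in}(e'_{i+p})$. Both symbols have $w$ elements, and hence $\mathrm{out}(e'_i)=\mathrm{in}(e'_{i+p})$. This proves (2).

Finally, the set of starts is invariant under a shift by $T_0$. Thus $B$ divides $T_0$, and $(e'_i)$ has period $T_0/B$.

3) Let $(e_i)$ be the run, and use the signal $W_{e_0}W_{e_1}\cdots$, regarding $x_0$ as the state at time $pB$. For $\phi\in\mathrm{in}(e_i)$, let $\tau(i,\phi)$ be the token at $v_\phi$ at time $iB$.

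By Lemma 4, the tokens belonging to any $p$ consecutive indices are distinct, and

$$\tau(i,\phi)=\tau(i+p,\pi_{e_i}(\phi)).$$

By (2) and the definition of $x_0$, they are exactly the $wp$ particles. Each index $i$ accounts for $ws$ visits to $o$, all between times $iB$ and $(i+p)B$. Every particle visit after time $pB$ is counted once in this way. The visit frequency is thus $ws/B$, and the average cost is $\theta$. ∎

**Remark 1.** The proofs of parts 1) and 2) use only the number of particles. This matters because transients are free: the controller may scramble the state before entering its cycle.

## V. Lower Bounds for Average-Cost Control

### A. Length of Optimal Cycles

We need a machine all of whose periodic runs are long. A counter will do, provided that the queue has exactly one marker for its lowest digit. Counting to $p$ in the control state would use too many nodes. We instead compare two marker sequences with periods $p$ and $p+1$. Enforcing periods by markers and counters is a familiar technique in tiling theory [19].

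**Lemma 5.** Let $s<r$ be primes with $s\equiv1$ and $r\equiv3\pmod4$, and let $p=sr-1$. Let $\Gamma$ be a balanced alphabet with $d=1$ and $|\Gamma|\ge64D$, where $D\ge2$ is an integer. There is a queue machine over $\Gamma$ with $|Q|\le|\Gamma|^2$ and $|E|\le|\Gamma|^4$ that has a $p$-run, and all of whose periodic $p$-runs have period at least $D^p$.

*Proof:* Use $64D$ symbols to encode a digit $\xi\in\mathbb Z_D$ and six bits $A,C,y,f,f',c$. Impose the following rules on a sequence $(\gamma_i)$ of these symbols.

- (a) $A_{i+p+1}=A_i$, $y_{i+p+1}=y_i$, and $C_{i+p}=C_i$. If $A_i=0$, then $y_{i+1}\ne y_i$.
- (b) $A_i\Rightarrow f_i$; $\ f_i\Rightarrow\neg A_{i+1}$; and $(f_i\wedge\neg C_{i+1})\Rightarrow f_{i+1}$.
- (c) $(C_i\wedge\neg A_i)\Rightarrow f'_i$; and $(f'_i\wedge\neg A_{i+1})\Rightarrow(f'_{i+1}\wedge\neg C_{i+1})$.
- (d) $\xi_{i+p}=\xi_i+c_i\pmod D$. Moreover, $c_{i+1}=1$ if and only if $C_{i+1}=1$, or $c_i=1$ and $\xi_i=D-1$.

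The rules at $i$ involve only the tuple $(\gamma_i,\gamma_{i+1},\gamma_{i+p},\gamma_{i+p+1})$. Take the allowed tuples as instructions, with

$$\mathrm{in}=\gamma_i,\quad \mathrm{out}=\gamma_{i+p},\quad \mathrm{src}=(\gamma_i,\gamma_{i+p}),\quad \mathrm{tgt}=(\gamma_{i+1},\gamma_{i+p+1}).$$

The $p$-runs then correspond exactly to the sequences obeying (a)–(d).

Identify $A$ and $C$ with the sets of indices where they equal $1$. Bits $f_i$ satisfying (b) exist if and only if an element of $C$ lies strictly between any two elements of $A$. Bits $f'_i$ satisfying (c) exist if and only if every closed interval between two elements of $C$ meets $A$. In both cases, the least values forced by the implications are a witness.

To obtain a run, let $A$ and $C$ be the multiples of $p+1$ and $p$, respectively. Let $y_i$ be the parity of $(i-1)\bmod(p+1)$, and compute the digits by (d), starting from $p$ zeros and $c_0=1$.

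Now take any periodic run and extend it to $i\in\mathbb Z$. The set $A$ is nonempty, since otherwise $y$ would alternate and have odd period $p+1$. By (b), $C$ is nonempty as well.

Choose any gap between consecutive elements of $A$, of length $\alpha$, and any gap of $C$, of length $\delta$. Since $p$ and $p+1$ are coprime, copies of these gaps occur in every relative position. Aligning their left ends gives $\delta<\alpha$ by (b). Starting the gap of $C$ one position later gives $\alpha\le\delta+1$ by (c).

Thus all gaps of $C$ have one length $\delta$, and all gaps of $A$ have length $\delta+1$. It follows that $\delta\mid p$ and $\delta+1\mid sr$, so $\delta\in\{s-1,r-1,p\}$. The first value is impossible because $4\mid s-1$ and $p\equiv2\pmod4$. The second is impossible because $p=s(r-1)+(s-1)$ with $0<s-1<r-1$. Hence $\delta=p$.

The markers in $C$ therefore cut the digits into rows of length $p$. By (d), each row, read as a base-$D$ number with the lowest digit first, is the preceding row plus one modulo $D^p$. Every period of the run is a multiple of $pD^p$. ∎

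**Theorem 2.** Fix $\rho\in(0,1)$. For every sufficiently large $n$, there are a permutation network with $n$ nodes and two modes, and an initial state with $\rho n+O(n/\log n)$ zeros, such that every eventually periodic optimal switching signal has period at least

$$2^{H(\rho)n-O(n\log\log n/\log n)}.$$

The same bound holds for the length of every MMC. For $\rho=1/2$, it equals $N^{1-O(\log\log n/\log n)}$.

*Proof:* Set $\ell=\lfloor(\log n)/20\rfloor$, $w=\lfloor\rho\ell\rfloor$, and $d=1$. Choose $\Gamma$ by (1), and let $D=\lfloor|\Gamma|/64\rfloor$. Then

$$\log D\ge H(\rho)\ell-O(\log\ell).$$

The machine in Lemma 5 does not depend on $p$, and it has $|Q|\le n^{1/10}$ and $|E|\le n^{1/5}$.

Take $z=2$ and a prime $s\equiv1\pmod4$ in $[n^{1/3},2n^{1/3}]$. Then $B=\Theta(\ell n^{1/3})$ and $R/B=O(n^{-2/15})$. Next take a prime $r\equiv3\pmod4$ with

$$n-\frac{2n}{\log n}\le rB\le n-\frac n{\log n}.$$

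Both primes exist for large $n$ by the prime number theorem for progressions modulo $4$, with its classical error term. Also $r>s$.

The second term of (6) is $O(n^{23/30}\log^3n)=o(n/\log n)$. The network thus has at most $n$ nodes. Pad it to $n$ nodes with fixed nodes of value $1$.

Define $x_0$ from the first $p$ instructions of a run. We have

$$p\ell=rB(1-R/B)-\ell=n-O(n/\log n),$$

so there are $wp=\rho n+O(n/\log n)$ particles. By Theorem 1 and Lemma 5, $J^*=\theta$ and every eventually periodic optimal signal has period at least $D^p$. Finally,

$$p\log D\ge H(\rho)n-O(n\log\log n/\log n).$$

Repeating an MMC gives a signal of cost $J^*$ whose period is the length of that cycle, which proves the claim for MMCs. ∎

**Remark 2.** The number $K$ of zeros is conserved, so $|\mathcal R(x_0)|\le\binom nK$. In Theorem 2, every optimal cycle therefore has length at least $|\mathcal R(x_0)|^{1-o(1)}$. The bound $|\mathcal R(x_0)|$ in [5, Theorem 2] has the right exponent at every fixed density of zeros.

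### B. PSPACE-Completeness

Long cycles do not by themselves make the value $J^*$ hard to compute. The next two theorems address the value.

**Theorem 3.** Given a permutation network with two modes, an initial state, and a rational number $\theta$, deciding whether $J^*\le\theta$ is PSPACE-complete.

*Proof:* For membership, guess a path to a cycle and then the cycle, each of length at most $2^n$. Store only the current state, the first state of the cycle, the length, and the total cost. Lemma 1 and Savitch's theorem give membership in PSPACE.

For hardness, fix a deterministic one-tape Turing machine deciding a PSPACE-complete language in polynomial space. On a given input, its configurations are words of polynomial length $p\ge3$ over a fixed alphabet $\Sigma$. The successor $u^+$ of a word $u$ is given by a local rule on three adjacent letters, and halting configurations are fixed. Let $u_0$ be the initial configuration, and put $L=|\Sigma|^p$.

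A *row* is a pair $(u,k)$ with $u\in\Sigma^p$ and $0\le k<L$. Write it as $p$ symbols, each holding one letter and one base-$|\Sigma|$ digit. By (1), these symbols fit in a fixed balanced alphabet with $d=1$. Allow exactly the row transitions

$$(u,k)\to(u^+,k+1)\quad\text{if }k<L-1,$$

$$(u,L-1)\to(u_0,0)\quad\text{if }u\text{ contains the accepting state}.$$

A nondeterministic automaton can check such a pair of rows in one left-to-right pass. It stores its position, the case being checked, a carry, and a bounded number of adjacent letters. It thus has $O(p)$ states, arranged in layers $0,\dots,p$, and we may give the first and last layers one state each.

Identify these two states and take the transitions as instructions. A $p$-run then consists of successive passes, each reading the row written by the previous pass.

Apply Theorem 1 with $z=2$, $s=1$, and $r=p+1$. For $e_0,\dots,e_{p-1}$, use a pass checking $(u_0,0)\to(u_0^+,1)$. The construction takes polynomial time.

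If the input is accepted, this happens within $L-1$ steps. The initial pass then extends to a run, and $J^*=\theta$. Conversely, if $J^*\le\theta$, Lemma 1 and Theorem 1 give a periodic run. Its counter resets, producing $(u_0,0)$. The next reset requires the computation from $u_0$ to have accepted. ∎

### C. The Degree in $N$

**Theorem 4.** Assume SETH. For every $\varepsilon\in(0,1)$, no algorithm computes $J^*$ for all permutation networks in time $O(N^{1-\varepsilon}z^{O(1)})$. The reduction uses a number of modes polynomial in $n$.

*Proof:* Fix $k$, and take a $k$-CNF formula with $\nu$ variables and $1\le\mu=O(\nu^k)$ distinct clauses. Assume that $\nu$ is large. Set

$$\ell=s=\lceil\log\nu\rceil,\qquad w=\lfloor\ell/2\rfloor,\qquad d=2k+4.$$

By (1), a symbol can store $\lambda=\ell-O(\log\ell)$ bits. Let $r\ge4$ be least such that $p=sr-1$ satisfies $p\lambda\ge\nu$. A row of $p$ symbols then stores an assignment.

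The machine works in passes of length $p$. The first pass copies its row, and the second writes an arbitrary row. Afterward, the machine cycles through $\mu$ checking passes. The $j$th checking pass copies the row and can finish only if the stored assignment satisfies clause $j$.

The control state records the position, the type of pass, and one flag. There are $O(\nu^{k+1})$ states, so they embed in $Q^d$ with $|Q|=\lceil\sqrt\nu\rceil$. The number of instructions is polynomial in $\nu$.

Fix a first pass $e_0,\dots,e_{p-1}$. If the formula is satisfiable, this pass extends to a run. Conversely, a periodic run contains only checking passes, and its unchanged row satisfies every clause. By Lemma 1 and Theorem 1, the formula is satisfiable if and only if $J^*=\theta$.

Take $z=|E|+1$. Then $h=3$ and $B=\ell(\ell+4)$, so (6) gives

$$n=(p+1)(\ell+4)+O(\ell^5\sqrt\nu)=(1+o(1))\nu.$$

The supposed algorithm would solve $k$-SAT in time $2^{(1-\varepsilon+o(1))\nu}$ for every fixed $k$, contradicting SETH. ∎

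## VI. Comparison with Upper Bounds

### A. Exact Algorithms

The randomized algorithm of [7] computes the minimum cycle mean of a graph with bounded integer weights in time linear in the number of edges, up to polylogarithmic factors. It therefore solves Problem 1 in time $zNn^{O(1)}$ with high probability. Theorem 4 matches this degree in $N$. Its reduction also applies to randomized algorithms under the randomized form of SETH.

### B. Commuting Modes and Approximation

**Proposition 1.** Consider any permutation network with $n$ nodes.

1. If the modes commute, then $J^*$ can be computed in polynomial time and is attained by a signal with eventual period at most $n$.
2. For every $\varepsilon\in(0,1]$, some periodic signal has cost at most $J^*+\varepsilon$ and period at most $\exp(O(\log^4n\log\log n))/\varepsilon$.

*Proof:* Only the orbit of $o$ under the modes affects the cost, so discard all other nodes. The modes now generate a transitive group $\mathcal G$.

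1) A transitive abelian group has as many elements as there are points. Thus at most $n$ states are reachable, and the algorithm of [5] runs in polynomial time.

2) Helfgott and Seress [20] proved that every undirected Cayley graph of a transitive group of degree at most $n$ has diameter at most $\exp(O(\log^4n\log\log n))$. By [14], the directed diameter is bounded by a polynomial in the undirected diameter and $\log|\mathcal G|$. Hence any reachable state can be steered to any other in at most $\Lambda=\exp(O(\log^4n\log\log n))$ steps.

Put $T=\lceil2\Lambda/\varepsilon\rceil$. By averaging over the starting point, some walk of $T$ steps around an MMC costs at most $J^*T$. Move from $x_0$ to its start, follow it, return to $x_0$, and repeat. The period is at most $T+2\Lambda$, and the average cost is at most $J^*+2\Lambda/T\le J^*+\varepsilon$. ∎

Table I collects the bounds on the period.

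**Table I. Worst-Case Switching Period for Permutation Networks**

| Modes | Required cost | Period |
|---|---|---|
| Commuting | $J^*$ | at most $n$ |
| Arbitrary | $J^*+\varepsilon$ | at most $\exp(O(\log^4n\log\log n))/\varepsilon$ |
| Two | $J^*$ | $2^{n-o(n)}$ |

**Remark 3.** Part 2) of Proposition 1 shows that a short signal exists. It does not give an efficient method for finding one.

## VII. Conclusion

Switching alone can produce nearly the worst behavior allowed by the graph formulation of [5]. Two permutations and a one-node cost force optimal cycles of length $N^{1-o(1)}$ and make the threshold problem PSPACE-complete. These obstructions apply to every class of networks that contains the permutation networks, including those with bounded in-degree, monotone rules, or linear rules.

The examples are artificial, and the error term in Theorem 2 decays slowly, so they say little about small biological models. Two questions remain open. Theorem 4 uses polynomially many modes, and we do not know whether its conclusion holds for two. We also do not know whether the lower bound in Theorem 2 can be raised to $N/n^{O(1)}$.
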